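\documentclass[10pt]{article}
\usepackage{indentfirst,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ra}{\rightarrow}
\newcommand{\sect}[1]{\par\vspace{5mm}{\bf #1}\par\nopagebreak\vspace{3mm}}
\newcommand{\qed}{\hfill $\bullet$}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{prf}[1][Proof.]{\trivlist \item[\hskip \labelsep{\bf #1}]}{\qed \endtrivlist}
\newenvironment{ex}[1]{\trivlist \item[\hskip \labelsep{\bf Example #1}]}{\qed \endtrivlist}

\begin{document}

\title{Any centrally indecomposable, strongly controllable group shift is determined
by its abstract group, up to blocking and modulo the center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\sect{ABSTRACT}

A group shift is a closed, shift invariant subgroup of $A^{\Z^d}$, where $A$ is a finite group.
An isomorphism between the abstract groups of two group shifts need not respect time, and need not be
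continuous. We show how time can nevertheless be recovered for strongly controllable group shifts.
Suppose the group is centrally indecomposable, that is, nonabelian and not a product of two commuting
nonabelian subgroups. Then it determines $d$, and any two strongly controllable group shifts with this
group are conjugate modulo the center after blocking, that is, after passing to subgroups of finite index in
$\Z^d$. For $d=1$ we remove the indecomposability assumption: modulo the center, the group is a
product of finitely many pieces, and the conjugacy holds on each piece with its own rescaling of time.
For trivial center and any $d$, we prove unique factorization and reduce abstract isomorphism to
conjugacy of the blocked factors. We also show that abstractly isomorphic, strongly controllable complete
group systems with alphabets of bounded order, time varying or not, are topologically isomorphic.
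The main tool is a set of generators defined like those of Forney and Trott, with the size of a
conjugacy class in place of length.

\sect{1.  INTRODUCTION}

Let $A$ be a finite group and let $d\ge1$. A {\it group shift} with time axis $\Z^d$ is a closed subgroup $X$ of
$A^{\Z^d}$ that is invariant under the shifts $\sigma^n$, $n\in\Z^d$. It is {\it strongly controllable}
if, for some $\ell$, the sequences whose support has diameter at most $\ell$ generate a dense subgroup.
Suppose we erase the coordinates, the shift and the topology of $X$, and keep only its multiplication table.
We ask how much has been lost.

Two group shifts are {\it conjugate} if there is a topological group isomorphism between them that commutes with
the shifts. They are {\it virtually conjugate} if this holds after restricting to subgroups of finite index
of the two time axes, identified by some isomorphism. For $d=1$ this allows us to group the letters of each system
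into blocks, and to reverse time. We call a group {\it centrally indecomposable} if it is nonabelian and is not
a product of two nonabelian subgroups that commute elementwise. We write $Z(X)$ for the center of $X$.

\begin{thm}
\label{main}
Let $X$ and $Y$ be strongly controllable group shifts with time axes $\Z^d$ and $\Z^{d'}$. Suppose $X$ is
centrally indecomposable, and $X\simeq Y$ as abstract groups. Then $d=d'$, and there are a topological
isomorphism $\psi:X\ra Y$ and an isomorphism $\lambda:\Lambda\ra\Lambda'$ between subgroups of finite index in
$\Z^d$ such that
\begin{equation}
\label{inter}
\psi(\sigma^nx)\equiv\sigma^{\lambda(n)}\psi(x)\pmod{Z(Y)}\qquad(x\in X,\ n\in\Lambda).
\end{equation}
Equality holds for $x\in[X,X]$. Suppose also that $X$ has no nontrivial abelian direct factor and $Z(Y)$ is
conjugate to a full group shift, as is the case when the center is trivial. Then $\psi$ can be chosen so that
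equality holds for all $x$, and so $X$ and $Y$ are virtually conjugate.
\end{thm}

For $d=1$, strongly controllable group shifts are the same as mixing expansive automorphisms of profinite groups.
Thus on a directly indecomposable profinite group with trivial center, any two mixing expansive automorphisms
have conjugate nonzero powers.

When a group decomposes, its pieces may run at unrelated rates. On the time axis $\Z$ we show that,
modulo the center, nothing else can happen.

\begin{thm}
\label{line}
Let $X$ and $Y$ be any strongly controllable group shifts with time axis $\Z$, and suppose $X\simeq Y$ as abstract
groups. Then there are a topological isomorphism $\psi:X\ra Y$, pairwise commuting closed subgroups
$X_1,\ldots,X_s$ containing $Z(X)$, and integers $a_i>0$ and $b_i\ne0$, such that
$$
X/Z(X)=X_1/Z(X)\times\cdots\times X_s/Z(X),\qquad \sigma^{a_i}X_i=X_i,
$$
and $\psi(\sigma^{a_i}x)\equiv\sigma^{b_i}\psi(x)\pmod{Z(Y)}$ for all $x\in X_i$.
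\end{thm}

For trivial center, the decomposable case can be settled on every time axis $\Z^d$.

\begin{thm}
\label{factor}
A strongly controllable group shift with trivial center is the Cartesian product of its nontrivial
directly indecomposable direct factors. Each of these is finite, or is a strongly controllable group shift
under its stabilizer in the time axis. Two strongly controllable group shifts with trivial center are isomorphic as
abstract groups if and only if their factors can be paired off so that the members of each pair are
isomorphic finite groups or virtually conjugate group shifts.
\end{thm}

Two further results come out of the proofs. Strongly controllable complete group systems with alphabets of
bounded order are topologically isomorphic as soon as they are abstractly isomorphic, even if they vary in time
(Corollary \ref{cont}). And if a strongly controllable group shift has a bijective homomorphic encoder whose input
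group is a Cartesian product of finite groups, then its central quotient is conjugate to a full group shift. Here the
encoder need not be time invariant or continuous (Corollary \ref{memless}). For $d\ge2$ we do not prove an analogue
of Theorem \ref{line} for decomposable groups with nontrivial center.

The question comes from the work of Mackenthun \cite{M1,M2}. Forney and Trott \cite{FT} had shown that a strongly
controllable group code is built from shortest length generators; see also Loeliger and Mittelholzer \cite{LM}.
Mackenthun makes the selections of generators into a group, the generator group. In Subsection 6.6 of \cite{M1} he
sorts group systems by the abstract isomorphism class of this group. In Subsection 7.3 he points out that abstract
isomorphism takes no account of time, and introduces list isomorphism, which preserves time exactly. His examples
separating the two notions are abelian. The theorems above show that under their hypotheses, and modulo the center,
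an abstract isomorphism can be replaced by one that preserves time up to linear rescaling and a bounded window.

Kitchens \cite{KIT} introduced group shifts and posed the problem of classifying them up to conjugacy.
Fagnani \cite{FA} studied the abelian case, and Willis \cite{WIL} and Wibmer \cite{WIB} proved Jordan--H\"older
theorems. Ferrer and Hern\'andez \cite{FH} construct homomorphic encoders for order controllable abelian group
shifts. In these works the shift is given along with the group. The rigidity theorem of Kitchens and Schmidt
\cite{KS2} runs in the direction opposite to ours, since it recovers the group from the dynamics. Nikolov and Segal
\cite{NS} showed that a finitely generated profinite group determines its topology, while Kiehlmann \cite{KIE}
found countably based profinite groups that are abstractly but not topologically isomorphic. Bar-On and Nikolov
\cite{BN} prove a Krull--Schmidt theorem for small profinite groups; an infinite group shift is never small.

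Several ideas in the proofs are borrowed. The treatment of the center is in the spirit of Hall's isoclinism
\cite{HA}, and Lemma \ref{central} is a version of a result of Adney and Yen \cite{AY} on finite groups.
Section 5 uses the structure theory of polynomial growth due to Trofimov \cite{TR} and Losert \cite{LO}.
The passage from an arbitrary isomorphism to a periodic one is analogous to the theorem of Leighton \cite{LE} and of
Bass and Kulkarni \cite{BKU} on trees.

The argument follows the chain
$$
X\ \ra\ Q=X/Z(X)\ \ra\ \Gamma\ \ra\ \Z^d,
$$
where $\Gamma$ is a graph of generators that depends only on the abstract group. Section 2 reviews group systems.
Section 3 decides which isomorphisms of central quotients come from isomorphisms of systems. Section 4 constructs
$\Gamma$. In Section 5, two time axes for the same group become two lattices in one group of automorphisms of
$\Gamma$, and we show that they have conjugate subgroups of finite index. This gives Theorems \ref{main} and
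\ref{factor}. Section 6 proves Theorem \ref{line}, where the difficulty is that different components of $\Gamma$ can be
tied together through the center. Section 7 gives examples which show why the hypotheses and qualifications are there.

\sect{2.  GROUP SYSTEMS}

We give $\Z^d$ the maximum metric. For each $t\in\Z^d$ let $A^t$ be a finite group, and assume that the orders
$|A^t|$ are bounded. A {\it group system} is a closed subgroup $X$ of $\prod_tA^t$. Thus all our systems are complete.
The component of $x$ at time $t$ is $x(t)$. We shrink the alphabets so that every letter of $A^t$ occurs at time $t$.
A group shift is a group system with a constant alphabet $A$ that is invariant under $(\sigma^nx)(t)=x(t+n)$.

The {\it support} of $x$ is $\{t:x(t)\ne1\}$. For $F\subset\Z^d$, the sequences of $X$ supported in $F$ form a normal
subgroup $X[F]$. We say $X$ is {\it strongly controllable} if, for some $\ell\ge1$, the finite groups
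$$
N_t=X[t+[0,\ell]^d],\qquad t\in\Z^d,
$$
generate a dense subgroup. For $d=1$ this agrees with the definition in \cite{FT,M1}. One implication is the
Generator Theorem of \cite{FT}, and the other is part (a) below for a half line.

\begin{lem}
\label{width}
Let $X$ be a strongly controllable group system.

(a) For any $x\in X$ and $F\subset\Z^d$, some $y\in X$ agrees with $x$ on $F$ and is supported within distance $\ell$
of $F$.

(b) Every element of $[X,X]$ is a product of a bounded number of commutators. In particular $[X,X]$ is closed.
\end{lem}

\begin{prf}
Put $H_t=X[t+[-\ell,2\ell]^d]$ and $n=3\ell+1$. Let $M_t\subset H_t$ be normal subgroups of $X$. As $t$ runs through
a coset $c$ of $n\Z^d$, the groups $H_t$ have disjoint supports. Hence $M(c)=\prod_{t\in c}M_t$ is a compact normal
subgroup of $X$. The product of the $n^d$ groups $M(c)$ is compact, so it is the closed subgroup $M$ generated by all
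the $M_t$.

For (a), take $M_t=N_t$. Then $x$ is a product with one factor from each $N_t$. Delete the factors whose support
misses $F$.

For (b), take $M_t=[H_t,H_t]$. If $N_s$ and $N_t$ do not commute, then both lie in $H_t$. So $X/M$ is abelian and
$[X,X]\subset M$. Let $w=\sup_t|H_t|$. An element of $M_t$ is a product of $w$ commutators of elements of $H_t$.
Therefore an element of $M(c)$ is a product of $w$ commutators of elements of $\prod_{t\in c}H_t$, and an element of
$M$ is a product of $n^dw$ commutators.
\end{prf}

An action of $\Z^d$ by continuous automorphisms of a profinite group is {\it expansive} if the translates of some
open subgroup have trivial intersection. This subgroup may be taken normal. With its quotient as alphabet, the action
becomes a group shift. An expansive action stays expansive on a subgroup of finite index. We use the following
theorem of Kitchens and Schmidt \cite{KS1}; see also Theorems 1 and 2 of \cite{BK}.

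\begin{thm}
\label{ks}
Every group shift on $\Z^d$ is a shift of finite type, and its points with finite orbit are dense.
\end{thm}

It follows that every group shift $V$ has a {\it gap constant} $\rho$: if the support of $v\in V$ is the union of two
sets at distance greater than $\rho$, then the restriction of $v$ to either set, extended by the identity, lies in
$V$. Indeed, each defining window of the restriction is a window of $v$ or of the identity sequence.

\sect{3.  THE CENTER}

In this section $X$ and $Y$ are strongly controllable group systems, possibly time varying and possibly on different
time axes. We write $Q$ or $Q_X$ for $X/Z(X)$. An abstract isomorphism $\phi:X\ra Y$ induces an isomorphism
$\bar\phi:Q_X\ra Q_Y$.

\begin{lem}
\label{homeo}
The map $\bar\phi$ is a homeomorphism.
\end{lem}

\begin{prf}
The centralizer of a finite normal subgroup of $X$ is closed and of finite index, hence open. The family of these
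centralizers is closed under finite intersections. Its total intersection is $Z(X)$, since the $N_t$ generate a
dense subgroup. By compactness its image is a base of neighborhoods of the identity in $Q_X$. This base is defined by
the abstract group.
\end{prf}

\sect{3.1  Abelian direct factors}

Fix an integer $e\ge1$ such that $X$ and $Y$ have exponent dividing $e$. From now on $q$ runs through the prime powers
greater than 1 that divide $e$, and $p$ is the prime dividing $q$. The cyclic group of order $q$ is $\Z_q$.

Let $H$ be $X$, or a factor in a decomposition of $X$ as a direct product of closed subgroups. Let $H^q$ be the subgroup
generated by the $q$-th powers. By Lemma \ref{width}, $[H,H]H^q=\{ab^q:a\in[H,H],\,b\in H\}$ is closed. Define $U_q(H)$
to be the image of the continuous homomorphism
\begin{equation}
\label{ulm}
\{z\in Z(H):z^q=1\}\ra H/[H,H]H^q,\qquad z\mapsto z^{q/p}.
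\end{equation}
Then $U_q(X)$ is topologically isomorphic to $\Z_p^{I_q}$ for a countable set $I_q$. The cardinal $|U_q(X)|$ depends
only on the abstract group, and it determines $|I_q|$. The construction respects finite direct products. The same
definition gives $U_q(\Z_q^I)\simeq\Z_p^I$, and $U_q(\Z_{q'}^I)=1$ for $q'\ne q$.

\begin{lem}
\label{split}
There are closed subgroups $X_0$ and $B$ such that $X=X_0\times B$, $B\simeq\prod_q\Z_q^{I_q}$ topologically, and
$U_q(X_0)=1$ for every $q$.
\end{lem}

\begin{prf}
Fix $q$ and put $I=I_q$. Free $\Z_q$-modules are projective and injective. By Pontryagin duality, $\Z_q^I$ is
injective and projective among compact $\Z_q$-modules. So the reduction $\Z_q^I\ra\Z_p^I\simeq U_q(X)$ lifts through
(\ref{ulm}) to a continuous homomorphism $s:\Z_q^I\ra Z(X)$. By construction, $s((q/p)a)$ lies in $[X,X]X^q$ only if
$a\in p\Z_q^I$, that is, only if $(q/p)a=0$. So the composite $\Z_q^I\ra X/[X,X]X^q$ kills no element of order $p$, and
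is injective.

Hence there is a continuous homomorphism $r:X\ra\Z_q^I$ with $rs={\rm id}$, and $X=\ker r\times{\rm im}\,s$.
The second factor accounts for all of $U_q(X)$, and for none of $U_{q'}(X)$ when $q'\ne q$. Now repeat the argument
with $\ker r$ and the next value of $q$.
\end{prf}

\begin{lem}
\label{central}
A continuous endomorphism of $X_0$ that induces the identity on $X_0/Z(X_0)$ is an automorphism.
\end{lem}

\begin{prf}
The endomorphism is $x\mapsto xh(x)$ for a homomorphism $h:X_0\ra Z(X_0)$. It is enough to show that $h$ is nilpotent
on $Z(X_0)$, for then the endomorphism is bijective on the center as well as on the quotient.

Let $z\in Z(X_0)$ have prime order $p$, and suppose $z=w^{p^{j-1}}$ with $w\in Z(X_0)$ and $j\ge1$. Then $w$ has order
$q=p^j$. Since $U_q(X_0)=1$, we have $z\in[X_0,X_0]X_0^q$. So $h(z)$ is a $p^j$-th power in $Z(X_0)$, and $h(z)^p=1$.
Iterating, we see that $h^e$ kills every central element of prime order. Therefore $h^e$ strictly lowers the order of
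every nontrivial central element of prime power order, and $h$ is nilpotent on $Z(X_0)$.
\end{prf}

\sect{3.2  Lifting an isomorphism}

We use continuous cohomology with trivial coefficients \cite{RZ}. The group $H^2(Q,\Z_q)$ classifies the profinite
central extensions of $Q$ by $\Z_q$, and each of its classes is inflated from a finite quotient of $Q$. Define
$$
T_q(X)=\ker\bigl(H^2(Q_X,\Z_q)\ra H^2(X,\Z_q)\bigr).
$$
The class of an extension $E\ra Q_X$ lies in $T_q(X)$ exactly when $X\ra Q_X$ lifts to a continuous homomorphism
$X\ra E$.

\begin{thm}
\label{lift}
For a topological isomorphism $\theta:Q_X\ra Q_Y$, the following are equivalent.

(i) $\theta$ is induced by an abstract isomorphism $X\ra Y$.

(ii) $\theta^*T_q(Y)=T_q(X)$ and $|U_q(X)|=|U_q(Y)|$ for every $q$.

(iii) $\theta$ is induced by a topological isomorphism $X\ra Y$.
\end{thm}

\begin{prf}
Assume (i). The statement about $U_q$ is clear. Let $E\ra Q_Y$ have class $\tau\in T_q(Y)$, and let $\tilde E$ be its
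pullback along $X\ra Q_X\ra Q_Y$. This is a profinite central extension of $X$ by $\Z_q$. Composing the abstract
isomorphism with a lift $Y\ra E$ splits the extension abstractly, so $\tilde E\simeq\Z_q\times X$ as an abstract group.
Thus $V=[\tilde E,\tilde E]\tilde E^q$ meets $\Z_q$ trivially. By Lemma \ref{width}(b), each element of $V$ is a product
of a bounded number of commutators and one $q$-th power. So $V$ is compact. Now $\tilde E/V$ is a compact abelian group
of exponent $q$ containing $\Z_q$. Extending a faithful character of $\Z_q$ gives a continuous retraction
$\tilde E\ra\Z_q$. Hence $\tilde E$ splits continuously, and $\theta^*\tau\in T_q(X)$. The same argument for
$\theta^{-1}$ gives (ii).

Assume (ii). A compact abelian group of finite exponent is a Cartesian product of cyclic groups, so we may write
$Z(Y)=\prod_i\Z_{q_i}$. Let $Y_i$ be the quotient of $Y$ by the product of all the factors but the $i$-th.
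Then $Y$ is the fiber product of the $Y_i$ over $Q_Y$. The class of $Y_i\ra Q_Y$ lies in $T_{q_i}(Y)$, so $\theta$ lifts
to a continuous homomorphism $X\ra Y_i$. Together these give a continuous homomorphism $X\ra Y$ that lifts $\theta$.
In the same way we get one from $Y$ to $X$ that lifts $\theta^{-1}$.

Write $X=X_0\times B_X$ and $Y=Y_0\times B_Y$ as in Lemma \ref{split}. By restriction and projection we obtain continuous
homomorphisms $X_0\ra Y_0$ and $Y_0\ra X_0$ that lift $\theta$ and $\theta^{-1}$. Both composites are automorphisms by
Lemma \ref{central}, so $X_0\ra Y_0$ is an isomorphism. Finally $B_X\simeq B_Y$ topologically, because the cardinals
$|U_q|$ agree. This proves (iii), and (iii) implies (i).
\end{prf}

Combining Lemma \ref{homeo} and Theorem \ref{lift}, we obtain the following.

\begin{cor}
\label{cont}
Two strongly controllable group systems with alphabets of bounded order that are isomorphic as abstract groups are
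isomorphic as topological groups.
\end{cor}

\sect{4.  THE INTRINSIC GENERATORS}

\sect{4.1  Generators without a time axis}

From now on $X$ and $Y$ are strongly controllable group shifts. Since every letter occurs,
$Z(X)=X\cap Z(A)^{\Z^d}$. So $Q$ is a group shift over $A/Z(A)$. The support of $g\in Q$ is the set of times at which a
representative of $g$ has a noncentral letter.

All representatives of $g$ have the same centralizer $C_X(g)$ in $X$. Let
$$
b(g)=[X:C_X(g)]
$$
be the size of their conjugacy classes. We call $g\in Q$ an {\it intrinsic generator} if $1<b(g)<\infty$ and $g$ is
not a product $g_1g_2$ with $b(g_1)<b(g)$ and $b(g_2)<b(g)$. A Forney--Trott generator is a sequence that cannot be
assembled from shorter ones. We have made the same definition with $b$ in place of length.

Fix an integer $k\ge|A|^{(\ell+1)^d}$, and let $P$ be the set of intrinsic generators with $b(g)\le k$. When two
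group shifts are compared, we use one value of $k$ that is large enough for both.

\begin{lem}
\label{gens}
The set $P$ generates a dense subgroup of $Q$. The supports of its elements have bounded diameter. Hence $\Z^d$ acts
freely on $P$ with finitely many orbits.
\end{lem}

\begin{prf}
By induction on $b$, every $g$ with $b(g)\le k$ is a product of elements of $P$. This includes the images of all the
$N_t$, which proves the first claim.

Let $g\in P$ have representative $x$. For each $t$ in the support of $g$, Lemma \ref{width}(a) gives $y_t\in X$,
supported within distance $\ell$ of $t$, such that $y_t(t)$ does not commute with $x(t)$. Take $m$ times in the
support, at mutual distances greater than $\ell$. For a subset $J$ of these times, conjugate $x$ by
$\prod_{t\in J}y_t$. At a chosen time $t$, the letter of $x$ changes exactly when $t\in J$. So $2^m\le k$. It follows that
the support has at most $(2\ell+1)^d\log_2k$ elements.

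Let $\rho\ge\ell$ be a gap constant for $Q$. Suppose the support is the union of nonempty sets $S_1$ and $S_2$ at
distance greater than $\rho$. Then $g=g_1g_2$, where $g_i\in Q$ has support $S_i$. Commutation is tested letter by
letter, so $C_X(g)=C_X(g_1)\cap C_X(g_2)$. For $t\in S_2$, the sequence $y_t$ lies in $C_X(g_1)$ but not in $C_X(g)$.
Thus $b(g_1)<b(g)$, and similarly $b(g_2)<b(g)$. This is a contradiction. A set of bounded size with no such
splitting has bounded diameter.
\end{prf}

\sect{4.2  The generator graph}

The intrinsic generators also serve as coordinates. For $g\in P$, let $Q_g$ be the quotient of $X$ by the intersection
of the conjugates of $C_X(g)$. This is a finite group, and there is a continuous surjection $\pi_g:Q\ra Q_g$.
An element of $X$ that commutes with representatives of all of $P$ is central, by Lemma \ref{gens}. So the $\pi_g$ give
a closed embedding
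\begin{equation}
\label{embed}
Q\subset\prod_{g\in P}Q_g.
\end{equation}
For finite $S\subset P$, let $Q_S$ be the image of $Q$ in $\prod_{g\in S}Q_g$. Every class in $H^2(Q,\Z_q)$ is inflated
from some $Q_S$.

The {\it generator graph} $\Gamma=\Gamma_X$ has vertex set $P$. Distinct vertices $g$ and $g'$ are joined if
$\pi_g(g')\ne1$. This says that a representative of $g'$ fails to commute with some conjugate of a representative of
$g$, which is a symmetric condition. Adjacent vertices have intersecting supports. By Lemma \ref{gens}, $\Gamma$ is
locally finite, and its balls of radius $R$ have $O(R^d)$ vertices.

These definitions use only the abstract group. So an abstract isomorphism $\phi:X\ra Y$ gives a graph isomorphism
$\bar\phi:\Gamma_X\ra\Gamma_Y$, and isomorphisms $Q_S\ra Q_{\bar\phi S}$.

If $W$ is a union of components of $\Gamma$, let $Q(W)$ be the closed subgroup of $Q$ generated by $W$, and let $X(W)$
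be its inverse image in $X$.

\begin{lem}
\label{comp}
Let $\Gamma$ be partitioned into nonempty unions of components $W_i$. Then $Q=\prod_iQ(W_i)$. The groups $X(W_i)$ are
nonabelian and commute pairwise.
\end{lem}

\begin{prf}
In (\ref{embed}), $Q(W_i)$ is trivial at all coordinates outside $W_i$. So the closed group $Q$ contains the Cartesian
product of the $Q(W_i)$. This product is closed and contains $P$, so it equals $Q$. Representatives of vertices in
different $W_i$ commute, and hence so do the groups $X(W_i)$. A representative of a vertex is noncentral. It
therefore fails to commute with a representative of another vertex, which is then a neighbor.
\end{prf}

The next lemma lets us assemble an isomorphism from local pieces.

\begin{lem}
\label{local}
Let $\gamma:\Gamma_X\ra\Gamma_Y$ be a graph isomorphism. Suppose that for each vertex $g$ there is an abstract
isomorphism $\phi_g:X\ra Y$ such that $\bar\phi_g=\gamma$ on $g$ and its neighbors. Then $\gamma$ extends to a
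topological isomorphism $\theta_\gamma:Q_X\ra Q_Y$, which induces an isomorphism $Q_S\ra Q_{\gamma S}$ for each finite
$S$. If $\phi$ is an abstract isomorphism with $\bar\phi=\gamma$ on $S$ and its neighbors, then $\phi$ induces the same
map on $Q_S$.
\end{lem}

\begin{prf}
The map $\phi_g$ induces an isomorphism $\iota_g:Q_g\ra Q_{\gamma g}$, and
\begin{equation}
\label{iota}
\iota_g(\pi_g(g'))=\pi_{\gamma g}(\gamma g')\qquad\text{for every vertex }g'.
\end{equation}
Indeed, if $g'$ is $g$ or a neighbor of $g$, this follows from the hypothesis, and otherwise both sides are trivial.
The $\iota_g$ together give a topological isomorphism between the products in (\ref{embed}) for $X$ and for $Y$. By
(\ref{iota}) it sends each $g'$ to $\gamma g'$, so it maps $Q_X$ onto $Q_Y$. The last claim holds because (\ref{iota})
determines $\iota_g$.
\end{prf}

The generator graph already tells us something about memoryless input groups.

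\begin{cor}
\label{memless}
If a strongly controllable group shift $X$ is isomorphic as an abstract group to a Cartesian product of finite groups,
then $X/Z(X)$ is conjugate to a full group shift.
\end{cor}

\begin{prf}
In a Cartesian product, the size of a conjugacy class is the product of the sizes in the factors. So an intrinsic
generator is noncentral in exactly one factor, and adjacent generators are noncentral in the same factor. The
components of $\Gamma$ are therefore finite, and $\Z^d$ permutes them freely. Let $W$ consist of one component from
each orbit. Then $Q(W)$ is finite, and $Q=\prod_n\sigma^nQ(W)$ by Lemma \ref{comp}.
\end{prf}

\sect{5.  RECOVERY OF THE TIME AXIS}

\sect{5.1  Cocycles with values in a group shift}

In the next lemma the group shift need not be controllable.

\begin{lem}
\label{cocycle}
Let $K$ be a group shift on $\Z^d$, and let $c:\Z^d\ra K$ be a cocycle, that is,
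$c(m+n)=c(m)\,\sigma^m(c(n))$. Then there is $\kappa\in K$ such that $c(n)=\kappa\,\sigma^n(\kappa)^{-1}$ for all $n$ in
a subgroup of finite index.
\end{lem}

\begin{prf}
Take a chief series $A=A_0\supset\cdots\supset A_r=1$ of the alphabet of $K$, and put $K_i=K\cap A_i^{\Z^d}$. It is
enough to treat cocycles from a subgroup $\Lambda$ of finite index to one quotient $V=K_i/K_{i+1}$. For suppose $c$ has
values in $K_i$, and $\kappa\in K_i$ solves the problem modulo $K_{i+1}$. Then on a smaller subgroup of finite index,
the cocycle $\kappa^{-1}c(n)\sigma^n(\kappa)$ has values in $K_{i+1}$, and we can continue with it. So we seek a point with
finite orbit for the action
$$
n*v=c(n)\,\sigma^n(v)
$$
of $\Lambda$ on the set $V$.

Suppose $V$ is abelian, of exponent $m$, and write it additively. The formula $(v,j)\mapsto(\sigma^nv+jc(n),j)$ defines
an action of $\Lambda$ by automorphisms of $V\times\Z/m\Z$. It is expansive, since it is expansive on the open subgroup
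$V$. By Theorem \ref{ks}, the open set $V\times\{1\}$ contains a point with finite orbit, as required.

Suppose $V$ is nonabelian. The letters occurring in $K_i$ form a normal subgroup of $A$ inside $A_i$. So $V$ projects,
at each time, onto the chief factor $A_i/A_{i+1}$, which is a power of a nonabelian simple group. Thus $V$ is a closed
subdirect product of nonabelian finite simple groups. Such a group is the Cartesian product $\prod_{N\in J}V/N$,
where $J$ is the set of distinct kernels of the projections to the simple groups.

The group $\Lambda$ permutes $J$ with finitely many orbits, and $v\mapsto n*v$ induces bijections $V/N\ra V/\sigma^nN$.
So $\Lambda$ acts on the disjoint union $\Omega$ of the finite sets $V/N$, and the points of $V$ are the sections of the
equivariant map $\Omega\ra J$. Since $\Lambda$ is abelian and has finitely many orbits on $\Omega$, there are only
finitely many point stabilizers $\Lambda_\omega$. Let $m\ge1$ annihilate the torsion of every $\Lambda/\Lambda_\omega$.
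If an element of $m\Lambda$ fixes $N$, and $\omega$ lies over $N$, then its image in $\Lambda/\Lambda_\omega$ is torsion and
divisible by $m$, hence zero. So it fixes $\omega$. Now choose one point over one member of each $m\Lambda$-orbit in $J$,
and translate these points by $m\Lambda$. This gives a section fixed by $m\Lambda$.
\end{prf}

\sect{5.2  The automorphism group}

A compactly generated locally compact group has {\it polynomial growth} if the Haar measure of $D^n$ is bounded by a
polynomial in $n$, for a compact generating neighborhood $D$ of the identity. We use the following theorem of Losert
\cite{LO}.

\begin{thm}
\label{losert}
A compactly generated locally compact group of polynomial growth has a compact normal subgroup whose quotient is a
Lie group.
\end{thm}

Let $X$ be centrally indecomposable. By Lemma \ref{comp}, $\Gamma$ is nonempty and connected. With the topology of
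pointwise convergence, ${\rm Aut}(\Gamma)$ is then a totally disconnected locally compact group, and its vertex
stabilizers are compact and open. Let $G$ be the group of automorphisms of $Q$ induced by abstract automorphisms of
$X$. By Lemmas \ref{homeo} and \ref{gens}, $G$ acts faithfully on $\Gamma$.

\begin{lem}
\label{aut}
$G$ is closed in ${\rm Aut}(\Gamma)$, and it has a compact open normal subgroup $K$. Any torsion free subgroup of $G$
that acts freely on $P$ with finitely many orbits embeds in $G/K$ with finite index.
\end{lem}

\begin{prf}
Let $\theta_i\in G$ converge to $\gamma\in{\rm Aut}(\Gamma)$. By Lemma \ref{local}, $\gamma$ extends to an automorphism
$\theta_\gamma$ of $Q$. Any class $\tau\in H^2(Q,\Z_q)$ is inflated from some $Q_{\gamma S}$, so the same lemma gives
$\theta_\gamma^*\tau=\theta_i^*\tau$ for large $i$. Each $\theta_i$ preserves $T_q(X)$. Hence $\tau\in T_q(X)$ if and only if
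$\theta_\gamma^*\tau\in T_q(X)$. By Theorem \ref{lift}, $\theta_\gamma\in G$. So $G$ is closed.

Fix a vertex $g$, and let $D_R$ be the set of elements of $G$ that move $g$ a distance at most $R$. It is a union of
$O(R^d)$ left cosets of the stabilizer of $g$, and $D_R^n\subset D_{nR}$. If a subgroup $\Lambda$ of $G$ has finitely many
orbits on $P$, then $G=\Lambda D_R$ for large $R$. Applying this to the finitely generated group of shifts shows that
some $D_R$ generates $G$. So $G$ has polynomial growth. Let $K$ be given by Theorem \ref{losert}. The Lie group $G/K$ is
totally disconnected, hence discrete. So $K$ is open.

Let $\Lambda$ be a subgroup as in the last claim. The orbits of $K$ are finite, so $\Lambda\cap K=1$. The compact set $D_R$
has finite image in $G/K$, so the image of $\Lambda$ has finite index.
\end{prf}

\begin{prf}[Proof of Theorem \ref{main}.]
Let $\phi:X\ra Y$ be an abstract isomorphism. The group $G$ contains $\{\sigma^n:n\in\Z^d\}$ and
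$\{\bar\phi^{-1}\sigma^n\bar\phi:n\in\Z^{d'}\}$. By Lemmas \ref{gens} and \ref{aut}, both embed in $G/K$ with finite index.
The intersection of their images gives an isomorphism $\lambda$ from a subgroup $\Lambda$ of finite index in $\Z^d$ to a
subgroup of finite index in $\Z^{d'}$. So $d=d'$, and
$$
c(n)=\bar\phi^{-1}\sigma^{\lambda(n)}\bar\phi\,\sigma^{-n}\in K\qquad(n\in\Lambda).
$$
This is a cocycle for the action $\kappa\mapsto\sigma^n\kappa\sigma^{-n}$ of $\Lambda$ on the profinite group $K$.
The action is expansive. Indeed, take a finite set of vertices meeting every $\Lambda$-orbit. Its pointwise stabilizer
in $K$ is open, and the translates of this stabilizer have trivial intersection.

Apply Lemma \ref{cocycle}. After shrinking $\Lambda$, we have $c(n)=\kappa\sigma^n\kappa^{-1}\sigma^{-n}$ for some
$\kappa\in K$. Then $\theta=\bar\phi\kappa$ satisfies $\theta\sigma^n=\sigma^{\lambda(n)}\theta$ for $n\in\Lambda$. Since
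$\theta$ is induced by an abstract isomorphism, Theorem \ref{lift} shows that it is induced by a topological
isomorphism $\psi$. This proves (\ref{inter}). Two homomorphisms that agree modulo the center agree on commutators, so
equality holds on $[X,X]$.

Now assume the additional hypotheses. After blocking, we can identify $Z(Y)$ with $B^\Lambda$ for a finite abelian group
$B$, in such a way that $(\sigma^{\lambda(m)}z)(n)=z(n+m)$. Call a continuous homomorphism $X\ra Y$ a {\it lift} if it
lifts $\theta$. The lifts are the pointwise products of $\psi$ with continuous homomorphisms $X\ra B^\Lambda$. If $\omega$
is a lift, then so is $\omega_n=\sigma^{-\lambda(n)}\omega\sigma^n$.

A homomorphism into $B^\Lambda$ can be prescribed one component at a time. So there is exactly one lift $\omega$ such
that, for all $n\in\Lambda$ and $x\in X$, component $n$ of $\psi_n(x)^{-1}\omega(x)$ is trivial. For $m\in\Lambda$,
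$$
\psi_{n+m}(x)^{-1}\omega_m(x)=\sigma^{-\lambda(m)}\bigl(\psi_n(\sigma^mx)^{-1}\omega(\sigma^mx)\bigr),
$$
and component $n+m$ of the right side is trivial. By uniqueness $\omega_m=\omega$, that is,
$\omega\sigma^m=\sigma^{\lambda(m)}\omega$. Since $X$ has no nontrivial abelian direct factor, $X=X_0$ in Lemma \ref{split}.
By Lemma \ref{central}, $\psi^{-1}\omega$ is an automorphism. So we may replace $\psi$ by $\omega$.
\end{prf}

\sect{5.3  Unique factorization}

\begin{prf}[Proof of Theorem \ref{factor}.]
Here $X=Q$. By Lemma \ref{comp}, $X$ is the Cartesian product of the groups $X(W)$ over the components $W$ of $\Gamma$.

Suppose $X=H_1\times H_2$ as an abstract group. Each factor is the centralizer of the other, so it is closed. Since
$b(h_1h_2)=b(h_1)b(h_2)$, every vertex lies in $H_1$ or in $H_2$. No edge joins the two kinds. So $W_i=P\cap H_i$ is a
union of components, and $X(W_i)\subset H_i$. As $X=X(W_1)\times X(W_2)$, equality holds. Hence the nontrivial directly
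indecomposable direct factors of $X$ are exactly the groups $X(W)$ with $W$ a component.

Let $\Lambda_W\subset\Z^d$ be the stabilizer of a component $W$, or equivalently of $X(W)$. Two vertices of $W$ in the same
$\Z^d$-orbit are in the same $\Lambda_W$-orbit. So $\Lambda_W$ acts freely on $W$ with finitely many orbits. If
$\Lambda_W=0$, then $W$ and $X(W)$ are finite. Otherwise the embedding $X(W)\subset\prod_{g\in W}Q_g$ makes $X(W)$ an infinite
group shift with time axis $\Lambda_W$. It is strongly controllable, because the elements of $W$ have finite support in these
coordinates, fall into finitely many orbits, and generate a dense subgroup.

A nontrivial directly indecomposable group with trivial center is centrally indecomposable. An abstract isomorphism
$X\ra Y$ pairs off the indecomposable factors, and Theorem \ref{main} applies to each infinite pair. Conversely, the
product of isomorphisms between paired factors is an isomorphism $X\ra Y$.
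\end{prf}

\sect{6.  THE TIME AXIS $\Z$}

In this section $d=1$ and $\Gamma$ may be disconnected. We will cut a finite piece out of a given isomorphism and repeat
it periodically. The new map must preserve the groups $T_q$, and so we also have to describe these groups by local data.

\sect{6.1  Periodic splicing}

\begin{lem}
\label{splice}
Let $\Delta$ and $\Delta'$ be locally finite graphs, with automorphisms $\alpha$ and $\beta$ that generate free actions
of $\Z$ with finitely many orbits on the vertices. Let $\theta:\Delta\ra\Delta'$ be an isomorphism. Then there is an
isomorphism $\gamma:\Delta\ra\Delta'$ with the following properties.

(a) On each ball of radius 2, $\gamma$ agrees with $\beta^m\theta\alpha^n$ for some integers $m$ and $n$.

(b) $\Delta$ is partitioned into finitely many unions of components $W_i$, and there are integers $a_i>0$ and $b_i\ne0$
such that $\alpha^{a_i}W_i=W_i$ and $\gamma\alpha^{a_i}=\beta^{b_i}\gamma$ on $W_i$.
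\end{lem}

\begin{prf}
A component is finite exactly when its stabilizer is trivial. So there are finitely many infinite components. After
replacing $\alpha$ and $\beta$ by powers, we may assume that each of them is invariant.

First let $W$ be an infinite component of $\Delta$. Choose $h:W\ra\Z$ with $h(\alpha v)=h(v)+1$. Its level sets are
finite. Choose $w$ so that $h$ varies by at most $w$ on every ball of radius 2, and put $D=\{v:|h(v)|\le w\}$. For each $n$
choose $m(n)$ so that $\beta^{m(n)}\theta\alpha^n$ sends a fixed vertex of $D$ into a fixed finite set of orbit
representatives. Since $W$ is connected and $\Delta'$ is locally finite, these maps have only finitely many restrictions
to $D$. So two restrictions agree, say those for $n$ and $n+a$, where $a>w$. Put $\eta=\beta^{m(n)}\theta\alpha^n$. Then for
some integer $b$,
\begin{equation}
\label{match}
\eta\alpha^a=\beta^b\eta\quad\text{on }D.
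\end{equation}
Define $\gamma(\alpha^{ja}v)=\beta^{jb}\eta(v)$ for $0\le h(v)<a$ and $j\in\Z$. By (\ref{match}), $\gamma=\eta$ on the set
$0\le h\le a+w$. Every ball of radius 2 has a translate by a power of $\alpha^a$ inside this set, so (a) holds on $W$.
In particular $\gamma$ maps the neighbors of each vertex bijectively to the neighbors of its image. So it maps $W$ onto
the connected graph $\theta W$.

We show that $\gamma$ is injective. Put $H=\{v:h(v)\ge0\}$. The directed edges leaving $H$ form a nonempty set and lie in
$D$. By (\ref{match}), the sets $\eta\alpha^aH$ and $\beta^b\eta H$ have the same leaving edges. The difference of their
indicator functions is therefore constant on $\theta W$, and it vanishes at the ends of a leaving edge. Hence
$$
\beta^b\eta H=\eta\alpha^aH\subsetneq\eta H.
$$
So $b\ne0$, and the translates of $\eta H\setminus\beta^b\eta H$ by the powers of $\beta^b$ are disjoint. This set is the
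image under $\eta$ of $\{0\le h<a\}$. Thus $\gamma$ is an isomorphism $W\ra\theta W$.

Now consider the finite components. Form a finite bipartite graph whose vertices are the $\alpha$-orbits $O$ and the
$\beta$-orbits $O'$ of finite components. Join $O$ to $O'$ if $\theta$ maps a member of $O$ to a member of $O'$.
Every vertex has positive degree. If $O$ has degree $a$, split it into its $a$ orbits under $\alpha^a$, and assign one to
each edge at $O$. Do the same for each $O'$, with its degree $b$ and with $\beta^b$. For each edge, some
$\beta^m\theta\alpha^n$ maps a component in the assigned part of $O$ onto a component in the assigned part of $O'$. Define
$\gamma$ by this map on that component, and extend it by $\gamma\alpha^a=\beta^b\gamma$. This matches all the finite
components bijectively, with one set $W_i$ for each edge.
\end{prf}

\sect{6.2  The center as a convolutional code}

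\begin{lem}
\label{conn}
There is an integer $k'$ such that, for every $q$, each class in $T_q(X)$ is a sum of classes inflated from groups
$Q_S$, where $S$ is connected in $\Gamma$ and $|S|\le k'$.
\end{lem}

\begin{prf}
Let $\tau\in T_q(X)$ be inflated from an extension $E\ra Q_S$. Enlarge $S$ so that it is a union of connected sets $S_j$ lying
in distinct components $W_j$. By Lemma \ref{comp}, $Q_S=\prod_jQ_{S_j}$. The map $X\ra Q_S$ lifts to $E$, and the inverse
image $E_j$ of $Q_{S_j}$ in $E$ is generated by $\Z_q$ and the image of $X(W_j)$. So the $E_j$ commute pairwise, and $E$ is
their central product over $\Z_q$. This says that $\tau$ is the sum of the classes inflated from the extensions
$E_j\ra Q_{S_j}$.

To bound the sizes, it is enough to know that $T_q(X)$ is finitely generated over the Noetherian ring
$\Z[\sigma^{\pm1}]$. By the five term exact sequence, $T_q(X)$ is a quotient of the module of continuous homomorphisms
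$Z(X)\ra\Z_q$. This is a submodule of the dual of $Z(X)$, which is a quotient of the finitely generated dual of
$Z(A)^{\Z}$.
\end{prf}

Fix such a $k'$. Let $\mathcal C_q$ be the set of pairs $(S,f)$, where $S\subset P$ is nonempty and connected, $|S|\le k'$, and
$f:Q_S\times Q_S\ra\Z_q$ is a 2-cocycle. The shift acts freely on $\mathcal C_q$ with some finite number $\mu$ of orbits. So
$\Z_q^{\mathcal C_q}$ is a full group shift over $\Z_q^\mu$. We call its elements of finite support {\it words}. The {\it weight}
of a word is the number of its nonzero coefficients.

A word is a linear combination of cocycles, and so it has a class in $H^2(Q,\Z_q)$. Let $L_q$ be the group of words whose
class lies in $T_q(X)$. By Lemma \ref{conn}, $L_q$ maps onto $T_q(X)$. Let $\tilde L_q$ be the group of words in the closure of
$L_q$. Call a nonzero word of $\tilde L_q$ {\it primitive} if it is not a sum of two nonzero words of $\tilde L_q$ with disjoint
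supports in $\mathcal C_q$.

\begin{lem}
\label{code}
The group $\tilde L_q/L_q$ is finite. For large $k''$, the set $R_q$ of primitive words of weight at most $k''$ generates
$\tilde L_q$ as a group, and it has finitely many orbits under the shift.
\end{lem}

\begin{prf}
Both $L_q$ and $\tilde L_q$ are finitely generated over $\Z[\sigma^{\pm1}]$. So for some $w$, every word of $L_q$ is a sum of words
of $L_q$ whose supports in time have diameter at most $w$. Let $u\in\tilde L_q$ be supported in $[-n,n]$. Some $v\in L_q$ agrees
with $u$ on $[-n,n]$. Write $v$ as such a sum, and delete the terms that miss $[-n,n]$. Then $u-v$ is supported on the $2w$ times
with $n<|t|\le n+w$. So the words of $\tilde L_q$ supported in $[-n,n]$ fall into at most $q^{2\mu w}$ classes modulo $L_q$.
This bound does not depend on $n$, which proves the first claim.

Every word of $\tilde L_q$ is a sum of primitive words of no greater weight. Applying this to a finite set of module
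generators shows that $R_q$ generates $\tilde L_q$ for large $k''$. The closure of $L_q$ is a group shift, so it has a gap constant.
Hence primitive words of bounded weight have supports of bounded diameter, and they fall into finitely many orbits.
\end{prf}

The {\it footprint} of a word is the union of the sets $S$ over the pairs $(S,f)$ in its support. Let $\Delta_X$ be the graph obtained from
$\Gamma_X$ by joining any two distinct vertices in the footprint of a word of some $R_q$. By Lemma \ref{code}, $\Delta_X$ is
locally finite and shift invariant.

\sect{6.3  Construction of the isomorphism}

\begin{prf}[Proof of Theorem \ref{line}.]
If $X$ is abelian, take $s=0$ and use Corollary \ref{cont}. Otherwise choose $k$, then $k'$, then $k''$ large enough for both
$X$ and $Y$, and for every $q$.

Let $\phi:X\ra Y$ be an abstract isomorphism. Through the maps $Q_S\ra Q_{\bar\phi S}$, it induces a bijection
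$\mathcal C_q(X)\ra\mathcal C_q(Y)$. The resulting map on words is compatible with taking classes, so it preserves $L_q$ by
Theorem \ref{lift}. A bijection of coordinates preserves closures, weights and disjointness of supports. So $\phi$ also preserves
$\tilde L_q$ and $R_q$. It therefore induces isomorphisms
$$
\bar\phi:\Delta_X\ra\Delta_Y,\qquad\delta_q:\tilde L_q(X)/L_q(X)\ra\tilde L_q(Y)/L_q(Y).
$$
Choose $N>0$ so that $\sigma^N$ acts trivially on all these finite quotients. Let $\alpha$ and $\beta$ be $\sigma^N$ on $X$ and on $Y$.
Then all the isomorphisms $\beta^m\phi\alpha^n$ induce the same map $\delta_q$.

Apply Lemma \ref{splice} to $\bar\phi$, and let $\gamma:\Delta_X\ra\Delta_Y$ be the result. By property (a), $\gamma$ is also an
isomorphism $\Gamma_X\ra\Gamma_Y$, and it satisfies the hypothesis of Lemma \ref{local}. So it extends to
$\theta_\gamma:Q_X\ra Q_Y$. This map too induces a bijection $\mathcal C_q(X)\ra\mathcal C_q(Y)$, and a map on words that is compatible with taking classes.

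Let $u\in R_q(X)$. The footprint of $u$, together with its neighbors in $\Gamma_X$, lies in a ball of radius 2 of $\Delta_X$. By
property (a) and Lemma \ref{local}, $\theta_\gamma u$ is the image of $u$ under some $\beta^m\phi\alpha^n$. So
$\theta_\gamma u\in\tilde L_q(Y)$, and
$$
\theta_\gamma u+L_q(Y)=\delta_q(u+L_q(X)).
$$
Since $R_q(X)$ generates $\tilde L_q(X)$, this holds for all $u\in\tilde L_q(X)$. In particular $\theta_\gamma$ maps $L_q(X)$ into $L_q(Y)$.
The map $\gamma$ takes balls onto balls, so the same argument applies to $\gamma^{-1}$. Hence $\theta_\gamma$ maps $L_q(X)$ onto
$L_q(Y)$, and $\theta_\gamma^*T_q(Y)=T_q(X)$.

The cardinals $|U_q|$ agree because $X\simeq Y$. By Theorem \ref{lift}, $\theta_\gamma$ is induced by a topological isomorphism
$\psi:X\ra Y$. The sets $W_i$ of property (b) are unions of components of $\Gamma_X$. Put $X_i=X(W_i)$, and multiply the integers
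$a_i$ and $b_i$ by $N$. Then $\theta_\gamma\sigma^{a_i}=\sigma^{b_i}\theta_\gamma$ on $W_i$, and hence on $Q(W_i)$. The remaining claims follow
from Lemma \ref{comp}.
\end{prf}

Call a topological isomorphism $\theta:Q_X\ra Q_Y$ {\it multirate} if $Q_X$ is a finite direct product of closed subgroups, each
invariant under some $\sigma^a$ with $a>0$, on which $\theta\sigma^a=\sigma^b\theta$ for some $b\ne0$. Theorems \ref{line} and
\ref{lift} together give a criterion for abstract isomorphism.

\begin{cor}
Two strongly controllable group shifts $X$ and $Y$ on $\Z$ are isomorphic as abstract groups if and only if there is a multirate
isomorphism $\theta:Q_X\ra Q_Y$ such that $\theta^*T_q(Y)=T_q(X)$ and $|U_q(X)|=|U_q(Y)|$ for every $q$.
\end{cor}

\sect{7.  EXAMPLES}

We first show that the congruence (\ref{inter}) cannot always be made an equality.

\begin{ex}{1}
Let $f\in\Z_2[\sigma]$ have constant term 1 and degree $n$. For $y\in\Z_2^\Z$ put $s=f(\sigma)y$. Let
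$$
X_f=(\Z_3^\Z\times\Z_3^\Z)\rtimes\Z_2^\Z,
$$
where $y$ acts on $(u,v)$ by multiplying $u(t)$ by $(-1)^{s(t)}$ and $v(t)$ by $(-1)^{s(t)+s(t+1)}$. Take as the letter at time $t$ the
element
$$
\bigl((u(t),s(t)),\ (v(t),s(t)+s(t+1)),\ y(t)\bigr)\in S_3\times S_3\times\Z_2.
$$
Then $X_f$ is a strongly controllable group shift, with center $\ker f(\sigma)$. Let $C$ be the system with $f=1$. The map
$y\mapsto(s,y(0),\ldots,y(n-1))$ is bijective, so $X_f\simeq C\times\Z_2^n$ as topological groups.

The characters $s(t)$ and $s(t)+s(t+1)$ are all distinct and nontrivial. So the normal subgroups of order 3 in $X_f$ are exactly the
coordinate subgroups of $u$ and $v$. In a direct decomposition $C=H_1\times H_2$, each of them lies in one factor and is centralized by the other.
The characters of $u(t)$, $u(t+1)$ and $v(t)$ add up to zero, so these three subgroups lie in the same factor. Hence all of them lie in one factor,
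say $H_1$. Then $H_2$ lies in the abelian group $\Z_3^\Z\times\Z_3^\Z$, so it is central and therefore trivial. Thus $C$ is
directly indecomposable with trivial center, and every $X_f$ is centrally indecomposable.

Now take $f=1+\sigma^2$ and $f=1+\sigma+\sigma^2$. The two systems are isomorphic as topological groups. A virtual conjugacy would preserve the
sequences of finite support, since these are the points whose orbits tend to the identity in both directions. For such a sequence, the
number of normal subgroups of order 3 that it does not centralize is
$$
{\rm wt}(s)+{\rm wt}(s+\sigma s)\equiv f(1)\,{\rm wt}(y)\pmod 2.
$$
This is always even in the first system, and is sometimes odd in the second. So the two systems are not virtually conjugate.
\end{ex}

Next we show that Theorem \ref{line} needs separate rates on the separate pieces.

\begin{ex}{2}
The automorphisms $\sigma\times\sigma$ and $\sigma\times\sigma^2$ make the group $C\times C$ into two strongly controllable group shifts with trivial
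center. Suppose they were virtually conjugate. By Theorem \ref{factor} the conjugacy would permute the two factors. So for some $a,b\ne0$, the automorphism
$\sigma^a$ of $C$ would be conjugate both to $\sigma^b$ and to $\sigma^{2b}$. The entropy of $\sigma^m$ on $C$ is $|m|\log18$, so this is impossible.
\end{ex}

Finally, neither central indecomposability nor strong controllability can be dropped from Theorem \ref{main}.

\begin{ex}{3}
The full shifts $S_3^{\Z^d}$ are strongly controllable and have trivial center, and they are isomorphic as topological groups for all $d\ge1$.
They are not centrally indecomposable.

The sequences in $S_3^{\Z^d}$ whose letters all have the same sign form a group shift $\Z_3^{\Z^d}\rtimes\Z_2$ with trivial center. Every
nonabelian subgroup contains a sequence of odd letters, and the centralizer of such a sequence has order 2. So this group is centrally indecomposable.
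Again its isomorphism class does not depend on $d$. It is not strongly controllable, since all its sequences of finite support lie in a closed subgroup of index 2.
\end{ex}

\end{document}
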